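\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Binary Segmentation Works:\\
a Half-derivative Contrast for Jumps\\ and a Barrier to Linear Contrasts for Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With its usual likelihood-ratio contrast, binary segmentation misses closely spaced jumps and misplaces kinks. Wild Binary Segmentation, Narrowest-Over-Threshold and their successors respond by changing the algorithm. We keep the algorithm and ask what can be achieved by changing only the contrast, for $T$ observations with Gaussian noise of variance $\sigma^2$.

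For jumps, we replace the CUSUM process by its half-derivative. This is still one linear statistic per candidate location, and it involves no sub-intervals or bandwidths. Plain binary segmentation then recovers any number of change-points, at any spacing, provided that each has energy (squared size times local spacing) at least a constant times $\sigma^2\log^2T$. This is one logarithm above the minimax level. The extra logarithm is unavoidable for linear contrasts that split noiseless signals correctly, if the threshold is to have a constant-factor margin. For kinks and higher-order spline knots, every such linear contrast that controls false alarms misses some signal with at most two well-separated knots, each with energy of order at least $\sigma^2T^{1/2}/\log^2T$. Finally, we construct a convex contrast with which plain binary segmentation recovers the knots of discrete splines of any fixed degree when all energies exceed a constant times $\sigma^2\log T$, the minimax order.

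\medskip
\noindent\textbf{keywords}: Binary segmentation, change-point detection, fractional Laplacian, knots, maximum principle.
\end{abstract}

\section{Introduction}

We observe
\begin{equation}\label{model}
Y_t=f_t+\varepsilon_t,\qquad t=1,\dots,T,
\end{equation}
where the $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables and the signal $f$ has an unknown number of features, such as jumps or kinks. Binary Segmentation (BS; Vostrikova, 1981) evaluates a contrast at each candidate location, cuts the data where the contrast is largest, and repeats on both sides. It is simple, and the order of its cuts does not depend on any tuning parameter.

For piecewise-constant $f$, the usual contrast is the CUSUM statistic. The theory rests on a lemma of Venkatraman (1992): without noise, the CUSUM is maximised at a true change-point, however many there are. With noise, however, neighbouring jumps can hide each other. A bump of height $\Delta$ and width $\delta$ in the middle of the sample produces a CUSUM of order $\Delta\delta/\sqrt T$ only, although $\Delta^2\delta\ge C\sigma^2\log T$ makes it detectable (Chan and Walther, 2013). For jumps of fixed size, the consistency result for BS in Fryzlewicz (2014) requires spacings of larger order than $T^{3/4}$. Among the remedies are the circular, wild and seeded versions of BS (Olshen et al., 2004; Fryzlewicz, 2014; Kov\'acs et al., 2023), all of which search over sub-intervals. The optimal rates are established in Wang et al.\ (2020) and Verzelen et al.\ (2023).

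For kinks there is a second difficulty. Baranowski, Chen and Fryzlewicz (2019) showed that the best one-kink fit to a trapezoid puts the kink halfway between the true ones, so that Venkatraman's lemma fails for the likelihood-ratio contrast. They concluded that BS does not extend to such features, and introduced Narrowest-Over-Threshold (NOT), which works on the shortest interval showing a significant contrast. Anastasiou and Fryzlewicz (2022) and Gavioli-Akilagun and Fryzlewicz (2024) also isolate features before locating them. Yu et al.\ (2022) treat piecewise polynomials by penalised least squares, and Fryzlewicz (2026) handles kinks by adding a look-ahead device to BS.

Both difficulties concern one particular contrast. The purpose of this paper is to find out whether they belong to BS itself. Call a contrast \emph{linear} if it is the modulus of one linear statistic per location, and \emph{exact} if it satisfies the conclusion of Venkatraman's lemma. The \emph{energy} of a feature of degree $p$, size $\Delta$ and distance $\delta$ from its nearest neighbour is $\Delta^2\delta^{2p+1}$; jumps have $p=0$ and kinks have $p=1$. We prove the following.
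\begin{enumerate}
\item For jumps, the weakness lies in the CUSUM. Its half-derivative is an exact linear contrast with which BS is consistent whenever all energies exceed $C\sigma^2\log^2T$ (Theorem~\ref{thm:half}). For jumps of fixed size, the spacing required drops from a power of $T$ to order $\log^2T$.
\item No exact linear contrast improves on the order $\log^2T$, if success is required for a range of thresholds whose ends differ by a constant factor (Theorem~\ref{thm:log}).
\item For $p\ge1$, every exact linear contrast loses a power of $T$ (Theorem~\ref{thm:barrier}). The failure found by Baranowski et al.\ (2019) therefore cannot be repaired, with a guarantee like that of NOT, by any choice of contrast vectors.
\item The obstacle is linearity. For every $p$ there is an exact convex contrast with which BS is consistent whenever all energies exceed $C\sigma^2\log T$ (Theorem~\ref{thm:chain}).
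\end{enumerate}
These rates do not improve on those of the best existing algorithms. What is new is that BS attains them, for jumps without isolating the change-points, and that linear contrasts have the limits just described. The proof of Theorem~\ref{thm:half} treats all change-points in a segment at once, by means of a Harnack inequality for the fractional Laplacian.

Section~\ref{sec:frame} introduces the model, the half-derivative contrast and its theory. Section~\ref{sec:limits} gives the lower bounds, Section~\ref{sec:chain} the convex contrast, and Section~\ref{sec:dep} an extension to dependent noise. Proofs are in the Appendix. The study is theoretical, and we have not optimised constants.

\section{The framework}\label{sec:frame}

\subsection{Setup}

Fix a degree $p\ge0$, and let $T\ge p+3$. For $p<b<T$, write
\[
Dv(b)=\sum_{i=0}^{p+1}(-1)^i\binom{p+1}{i}v_{b+1-i}
\]
for the difference of order $p+1$. The \emph{knots} of $f$ are the points $\tau_1<\dots<\tau_q$ at which $Df\ne0$. For $p=0$ they are the change-points of a piecewise-constant signal, and for $p=1$ the kinks of a continuous piecewise-linear one. These are Scenarios (S1) and (S2) of Baranowski et al.\ (2019). For $p\ge2$, $f$ is a discrete spline, as in Tibshirani (2014). With $\tau_0=p$ and $\tau_{q+1}=T$, put
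\[
\Delta_j=|Df(\tau_j)|,\qquad
\delta_j=\min(\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j),\qquad
\Lambda=\min_{1\le j\le q}\Delta_j\delta_j^{p+1/2}.
\]
Thus $\Lambda^2$ is the smallest energy. We set $\Lambda=\infty$ if $q=0$. We write $\Pb_f$ for probability under \eqref{model} and $\|\cdot\|$ for the Euclidean norm.

\subsection{The algorithm}

A segment $(s,e)$ has candidate locations $s<b<e$ and uses the observations $Y_{s+1-p},\dots,Y_e$. A contrast assigns a number $\Cc_{s,e}^b(Y)\ge0$ to each candidate. Algorithm~\ref{alg} is the only segmentation procedure in this paper. We denote its output by $\hat\tau_1<\dots<\hat\tau_{\hat q}$.

\begin{algorithm}[ht]
\caption{Binary segmentation; start with \textsc{BS}$(p,T)$}\label{alg}
\begin{algorithmic}
\Procedure{BS}{$s,e$}
\If{$e-s\ge2$ and $\max_{s<b<e}\Cc_{s,e}^b(Y)>\zeta$}
\State record a maximiser $b^*$ of $\Cc_{s,e}^b(Y)$
\State \Call{BS}{$s,b^*$}; \Call{BS}{$b^*,e$}
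\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

The threshold $\zeta$ only decides when to stop. With a fixed rule for ties, the outputs for different thresholds are therefore nested, which need not be the case for NOT.

\subsection{Main idea}

A contrast is \emph{linear} if $\Cc_{s,e}^b(v)=|\ip{\psi_{s,e}^b}{v}|$ for fixed vectors $\psi_{s,e}^b$. It is \emph{exact at $f$}, a signal with a knot in $(s,e)$, if $\max_b\Cc_{s,e}^b(f)$ is attained at a knot. It is \emph{exact} if this holds for every such $f$.

Exactness is necessary for any error bound that tends to zero as the features grow, including the bounds known for NOT. Indeed, suppose that a linear contrast on $(p,T)$ is not exact at $f$. With data $af+\varepsilon$ and $a\to\infty$, the probability that BS first cuts at a point other than a knot tends to one.

Linear contrasts that ignore polynomials of degree $p$ have the form $|(KDv)(b)|$, where $K$ is a square matrix indexed by the candidates.

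\begin{Proposition}\label{prop}
Let $K$ be invertible, with $A=K^{-1}$. The contrast $|(KDv)(b)|$ is exact if and only if $|A_{bb}|\ge\sum_{b'\ne b}|A_{bb'}|$ for every $b$.
\end{Proposition}

This is a form of the maximum principle of discrete potential theory (Dellacherie et al., 2014). It is also related to the exact recovery condition for matching pursuit (Tropp, 2004), which Elvira et al.\ (2021) verify for a class of completely monotone kernels.

Let $L$ be the matrix with $2$ on the diagonal and $-1$ next to it. For $p=0$, the choice $K=L^{-1}$ gives the unnormalised CUSUM. The powers $L^\gamma$, $0<\gamma\le1$, are all diagonally dominant, so there is a family of exact contrasts to choose from. Heuristically, $K=L^{-\gamma}$ responds to a knot with a peak of height $\Delta\delta^{2\gamma-1}$. This matches the square root of the energy at every scale when $\gamma=(2p+3)/4$. Jumps call for $\gamma=3/4$, which is in the permitted range. Kinks call for $\gamma=5/4$, which is not.

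\subsection{The half-derivative contrast}

Let $p=0$ and $n=e-s$, and shift the indices so that $s=0$. With $L$ of order $n-1$, define
\begin{equation}\label{half}
\Cc_{s,e}^b(v)=\big|(L^{-3/4}Dv)(b)\big|=\big|(L^{1/4}S)(b)\big|,
\qquad S(b)=\sum_{t=1}^b(v_t-\bar v),
\end{equation}
where $\bar v$ is the mean over the segment. The two forms agree because $LS=-Dv$. As $L$ is a second difference, $L^{1/4}$ is a derivative of order one half.

The eigenvectors of $L$ are $\sqrt{2/n}\,\sin(\pi kb/n)$, with eigenvalues $\omega_k^2$, where $\omega_k=2\sin\{\pi k/(2n)\}\ge2k/n$. Hence
\begin{equation}\label{fourier}
\Cc_{s,e}^b(v)=\bigg|\frac2n\sum_{k=1}^{n-1}\omega_k^{-1/2}\sin\frac{\pi kb}{n}
\sum_{t=1}^nv_t\cos\frac{\pi k(t-1/2)}{n}\bigg|.
\end{equation}
One fast cosine transform and one fast sine transform give all the values in $O(n\log n)$ operations, so each level of the recursion costs $O(T\log T)$. Weighted conjugate Fourier sums were used to find edges in spectral data by Gelb and Tadmor (1999), with different weights.

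\subsection{Theoretical properties}

\begin{Theorem}\label{thm:half}
Let $p=0$. The contrast \eqref{half} is exact. Moreover, there are absolute constants $C_1,C_2,C_3>0$ such that, whenever
\[
C_1\sigma\log T\le\zeta\le C_2\Lambda,
\]
Algorithm~\ref{alg} with this contrast satisfies
\[
\Pb_f\Big(\hat q=q,\ \ \Delta_j^2|\hat\tau_j-\tau_j|\le C_3\sigma^2\log^2T
\ \text{ for all }j\Big)\ge1-T^{-1}.
\]
\end{Theorem}

An admissible threshold exists once $\min_j\Delta_j^2\delta_j\ge(C_1/C_2)^2\sigma^2\log^2T$, and the choice $\zeta=C_1\sigma\log T$ needs no knowledge of the signal. There is no other condition on $q$, on the spacings or on the size of $f$. Large jumps at adjacent points may coexist with small jumps that are far apart. Compared with Theorem~1 of Baranowski et al.\ (2019), the energy condition and the error bound each carry one more factor of $\log T$, and no intervals are drawn.

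\section{The limits of linear contrasts}\label{sec:limits}

The results of this section concern the first step of BS, so they hold whatever is done on later segments. Let $\psi_b\in\R^T$, $p<b<T$, be arbitrary vectors, which may depend on $T$ and $\sigma$. Write
\[
N(v)=\max_b|\ip{\psi_b}{v}|.
\]
BS returns the empty set precisely when $N(Y)$ does not exceed the threshold.

\subsection{Jumps}

\begin{Theorem}\label{thm:log}
There are absolute constants $c,T_0>0$ with the following property. Let $p=0$, $T\ge T_0$ and $0<\eta\le1$. Suppose that the contrast $|\ip{\psi_b}{\cdot}|$ is exact at every signal with two change-points, and that $\Pb_0\{N(Y)>\zeta\}\le1/4$. Then some signal $f$ with two change-points satisfies
\[
\Lambda^2\ge c\eta^2\sigma^2\log^2T
\qquad\text{and}\qquad
\Pb_f\{N(Y)>(1+\eta)\zeta\}\le1/4.
\]
\end{Theorem}

Taking $\eta=1$ shows that no linear contrast satisfies Theorem~\ref{thm:half} with $\log T$, in the condition on $\zeta$, replaced by a sequence of smaller order. The theorem does not exclude a gain from tuning the threshold to within a factor $1+o(1)$.

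\subsection{Kinks and higher-order knots}

Here no margin on the threshold is needed.

\begin{Theorem}\label{thm:barrier}
For integers $p,w\ge1$ there are $c,T_0>0$ with the following property. Let $T\ge T_0$. Suppose that the contrast $|\ip{\psi_b}{\cdot}|$ is exact at every signal with one knot, or with two knots a distance $w$ apart, and that $\Pb_0\{N(Y)>\zeta\}\le1/4$. Then, for each of the conditions
\begin{enumerate}
\item[(a)] some knot has energy at least $c\sigma^2T/\log^2T$,
\item[(b)] every knot has energy at least $c\sigma^2T^{1/2}/\log^2T$,
\end{enumerate}
there is a signal $f$ that meets the condition, has $q\in\{1,2\}$ and $\min_j\delta_j\ge T/5$, and satisfies $\Pb_f\{N(Y)>\zeta\}\le1/2$.
\end{Theorem}

For $p=1$, the signals in (b) lie far inside the class on which NOT is consistent. The power of $T$ in (a) cannot be increased for $p=1$. To see this, take $K=L^{-1}$. This contrast is the vertical distance of the data from the chord joining their end-points, a version of the rule of Douglas and Peucker (1973), and it is exact by Proposition~\ref{prop}. Its noise variance is at most $2\sigma^2$, and a second difference at lag $\delta_j$ gives $N(f)\ge\Delta_j\delta_j/4$. It therefore reacts to any kink with energy above $C\sigma^2T\log T$.

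\section{A convex contrast for every degree}\label{sec:chain}

We now allow each $\Cc_{s,e}^b$ to be a seminorm. For $h\in\{1,2,4,\dots\}$, let $B_h$ be the $(p+2)$-fold convolution of the indicator of $\{0,\dots,h-1\}$, translated to have a maximum at $0$. Define
\[
W_{x,h}(v)=h^{-1/2}\sum_yB_h(y-x)Dv(y),\qquad
I(x,h)=\{y\in\Z:|y-x|\le(p+2)(h-1)\}.
\]
Only $y\in I(x,h)$ contribute to the sum. The statistic $W_{x,h}$ is a difference of order $p+1$ of adjacent block sums, as in Gavioli-Akilagun and Fryzlewicz (2024), and $W_{x,1}(v)=Dv(x)$.

A \emph{chain} in $(s,e)$ is a sequence $(x_1,h_1),\dots,(x_m,h_m)$, $m\ge1$, such that
\[
h_1>\dots>h_m=1,\qquad I(x_i,h_i)\subset(s,e),\qquad x_{i+1}\in I(x_i,h_i).
\]
We set
\begin{equation}\label{chain}
\Cc_{s,e}^b(v)=\max_{\text{chains with }x_m=b}\ \sum_{i=1}^m2^{-i}|W_{x_i,h_i}(v)|.
\end{equation}
The idea of following a singularity from coarse to fine scales goes back at least to Mallat and Hwang (1992).

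The best value $V(x,h)$ of a chain starting at $(x,h)$ satisfies
\[
2V(x,h)=|W_{x,h}(v)|+\max\{V(y,h'):h'<h,\ y\in I(x,h)\},
\]
where only pairs with $I(y,h')\subset(s,e)$ are used and an empty maximum is zero. Cumulative sums and sliding maxima therefore give a maximiser of \eqref{chain} in $O(n\log n)$ operations, $n=e-s$.

\begin{Theorem}\label{thm:chain}
Let $p\ge0$. The contrast \eqref{chain} is exact. Moreover, there are $C_1,C_2,C_3>0$, depending only on $p$, such that, whenever
\[
C_1\sigma\sqrt{\log T}\le\zeta\le C_2\Lambda,
\]
Algorithm~\ref{alg} with this contrast satisfies
\[
\Pb_f\Big(\hat q=q,\ \ \Delta_j^2|\hat\tau_j-\tau_j|^{2p+1}\le C_3\sigma^2\log T
\ \text{ for all }j\Big)\ge1-T^{-1}.
\]
\end{Theorem}

For $p=0,1$, these are the rates in Theorems~1 and~2 of Baranowski et al.\ (2019). The contrast \eqref{chain} does use local windows. What it removes is the narrowest-first rule, and with it the dependence of the cuts on the threshold. By Theorem~\ref{thm:barrier}(b), for $p\ge1$ no linear contrast has the guarantee of Theorem~\ref{thm:chain}, even if $\log T$ is replaced throughout by $T^\gamma$ with $\gamma<1/2$.

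The energy condition has the minimax order. A single spike of height $a$ in the middle half of the sample has $p+2$ knots and $\Lambda\ge a$. By Lemma~\ref{lem:mix} below, no procedure can reliably distinguish the zero signal from such a spike at an unknown position when $a=c\sigma\sqrt{\log T}$ and $c$ is small.

\section{Dependent noise}\label{sec:dep}

The proofs of Theorems~\ref{thm:half} and~\ref{thm:chain} use the noise only through union bounds and the inequality $\Pb(|\ip{v}{\varepsilon}|>x\sigma\|v\|)\le e^{-x^2/2}$. This gives the following extension.

\begin{Corollary}
Theorems~\ref{thm:half} and~\ref{thm:chain} hold, with the same constants, for any centred Gaussian noise whose covariance matrix has largest eigenvalue at most $\sigma^2$. For stationary noise, one may take $\sigma^2$ to be the sum of the absolute autocovariances, if this is finite.
\end{Corollary}

\appendix
\section{Proofs}

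The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $p$ in the proofs of Theorems~\ref{thm:barrier} and~\ref{thm:chain}, and also on $w$ in the former.

\subsection{Some useful lemmas}

\subsubsection{The recursion}

Fix a tolerance $\rho$ with $0<\rho\le4^{-p-1/2}\Lambda$. For $1\le j\le q$, say that $b$ \emph{matches} $\tau_j$ if
\[
\Delta_j|b-\tau_j|^{p+1/2}\le\rho.
\]
This implies $|b-\tau_j|\le\delta_j/4$. The points $\tau_0$ and $\tau_{q+1}$ are matched only by themselves.

A segment $(s,e)$ is \emph{regular} if $s$ matches $\tau_i$ and $e$ matches $\tau_k$ for some $i<k$. Its \emph{fresh} knots are the $\tau_j$ with $i<j<k$. Each of them is at least $3\delta_j/4$ from both ends, since $\tau_j-s\ge\frac34(\tau_j-\tau_i)$, and similarly on the right. The only other knots that can lie in $(s,e)$ are $\tau_i$ and $\tau_k$. If they do, we call them \emph{residual}.

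\begin{Lemma}\label{lem:rec}
Suppose that the following hold on every regular segment with $e-s\ge2$.
\begin{enumerate}
\item[(i)] If there is no fresh knot, the largest contrast is at most $\zeta$.
\item[(ii)] Otherwise it exceeds $\zeta$, and every maximiser matches a fresh knot.
\end{enumerate}
Then $\hat q=q$ and $\hat\tau_j$ matches $\tau_j$ for all $j$.
\end{Lemma}

\begin{proof}
The first segment is regular, with all knots fresh. A cut that matches a fresh knot produces two regular segments, between which the other fresh knots are divided. The result follows by induction on the number of fresh knots.
\end{proof}

\subsubsection{The fractional Laplacian}

Put $J(0)=0$ and, for $m\ne0$,
\[
J(m)=\frac{\Gamma(5/2)}{\pi\sqrt2}\,\frac{\Gamma(|m|-3/4)}{\Gamma(|m|+7/4)},
\qquad\text{so that}\qquad c|m|^{-5/2}\le J(m)\le C|m|^{-5/2}.
\]
For bounded $u:\Z\to\R$, let $\Lc u(x)=\sum_yJ(y-x)\{u(x)-u(y)\}$. This is the power $3/4$ of the discrete Laplacian on $\Z$ (Ciaurri et al., 2018, Theorem~1.1). That is, $\sum_mJ(m)(1-\cos m\theta)=|2\sin(\theta/2)|^{3/2}$.

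In particular, $\Lc$ multiplies $\sin(\pi kx/n)$ by $\omega_k^{3/2}$. If vectors on $\{1,\dots,n-1\}$ are extended to odd $2n$-periodic functions on $\Z$, it follows that
\begin{equation}\label{pde}
X=L^{-3/4}\mu\quad\text{implies}\quad\Lc X=\mu\ \text{ on }\Z.
\end{equation}

For an integer $r\ge1$, define the weighted average
\[
A_ru(x)=r^{3/2}\sum_y\frac{u(y)}{(r+|y-x|)^{5/2}}.
\]
For $u\ge0$ we have $A_ru\le C\sup u$, and $A_ru(x')\le2^{5/2}A_ru(x)$ if $|x-x'|\le r$.

Part (i) of the next lemma is a weak Harnack inequality. Such inequalities for jump processes go back to Bass and Levin (2002). The short proof is a lattice version of an argument in Ros-Oton and Serra (2019).

\begin{Lemma}\label{lem:har}
Let $u:\Z\to[0,\infty)$ be bounded.
\begin{enumerate}
\item[(i)] If $\Lc u(y)=0$ for $|y-x|<r$, then $A_ru(x)\le Cu(x)$.
\item[(ii)] If $\Lc u(y)=0$ for $0<|y-x|<r$, then $r^{1/2}|\Lc u(x)|\le CA_ru(x)$.
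\end{enumerate}
\end{Lemma}

\begin{proof}
Take $x=0$ and $\chi(y)=(1-y^2/r^2)_+^2$. Then
\[
|2\chi(y)-\chi(y+m)-\chi(y-m)|\le\min(8m^2/r^2,2).
\]
Summing against $J(m)$ gives $|\Lc\chi|\le Cr^{-3/2}$. For $|y|\ge2r$ we also have $|\Lc\chi(y)|\le\sum_{|z|<r}J(y-z)\le Cr|y|^{-5/2}$. Together, these give
\begin{equation}\label{bump}
|\Lc\chi(y)|\le Cr(r+|y|)^{-5/2}.
\end{equation}

(i) Let $t=\min_{|y|<r}u(y)/\chi(y)\le u(0)$, and let $y_0$ attain the minimum. The function $g=u-t\chi$ is non-negative on $\Z$ and vanishes at $y_0$. Therefore
\[
\sum_yJ(y-y_0)g(y)=-\Lc g(y_0)=t\Lc\chi(y_0)\le Ctr^{-3/2}.
\]
Since $J(y-y_0)\ge c(r+|y|)^{-5/2}$ for $y\ne y_0$, we obtain $A_rg(0)\le Ct$. Also $A_r(t\chi)(0)\le Ct$, and adding proves (i).

(ii) The operator $\Lc$ is convolution with a symmetric summable kernel. Hence $\Lc u(0)=\sum_y\chi(y)\Lc u(y)=\sum_yu(y)\Lc\chi(y)$, and \eqref{bump} applies.
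\end{proof}

\subsubsection{A testing bound}

\begin{Lemma}\label{lem:mix}
Let $v_1,\dots,v_G$ be orthonormal, with $G\ge8$, and let $t=\sigma\sqrt{\log(G/4)}$. For every event $E$ there is an $i$ with $\Pb_{tv_i}(E)\ge\Pb_0(E)-1/4$.
\end{Lemma}

\begin{proof}
The $\chi^2$ divergence of $G^{-1}\sum_i\Pb_{tv_i}$ from $\Pb_0$ is $(e^{t^2/\sigma^2}-1)/G\le1/4$. The total variation distance is at most half its square root.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Write $\mu=Df$ and $X=K\mu$. Every vector $X$ arises from some $f$.

Suppose that row $b$ is not dominant. If $A_{bb}=0$, let $X$ be the $b$th coordinate vector. Otherwise let $X(b')=-\operatorname{sign}A_{bb'}$ for $b'\ne b$, and $X(b)=\sum_{b'\ne b}|A_{bb'}|/A_{bb}$. In both cases $b$ is the only maximiser of $|X|$, while $\mu(b)=(AX)(b)=0$. So the contrast is not exact.

Conversely, suppose that all rows are dominant, that $\mu\ne0$, and that $\mu$ vanishes on the set $Z$ of maximisers of $|X|$. For $b\in Z$,
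\[
|A_{bb}||X(b)|\le\sum_{b'\ne b}|A_{bb'}||X(b')|\le|A_{bb}||X(b)|.
\]
Equality forces $A_{bb'}=0$ for $b'\notin Z$. Thus $A$ is block triangular and $A_{ZZ}X_Z=0$, which contradicts invertibility. \qed

\subsection{Proof of Theorem~\ref{thm:half}}

Fix a segment, shifted to $(0,n)$. Let $\mu=Df$ and $X=L^{-3/4}\mu$, extended to $\Z$ as in \eqref{pde}. Put $M=\max|X|$ and $u=M-X$. Then $0\le u\le2M$ and $\Lc u=-\mu$.

Exactness is immediate. Let $\mu\ne0$ and $|X(b)|=M>0$. After a change of sign, $u(b)=0$, and so $\mu(b)=\sum_yJ(y-b)u(y)\ge J(b)u(0)=J(b)M>0$. Every maximiser is therefore a knot.

With noise, the cut falls at a point where $u$ is small. Steps Three to Five show that this can happen only close to a fresh knot.

\subsubsection*{Step One: the noise}

By \eqref{fourier}, each contrast vector has squared norm at most
\[
\frac2n\sum_{k=1}^{n-1}\omega_k^{-1}\le\sum_{k=1}^{n-1}\frac1k\le2\log T.
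\]
There are at most $T^3$ triples $(s,b,e)$. With probability at least $1-T^{-1}$, we therefore have
\[
\max_{s,b,e}\Cc_{s,e}^b(\varepsilon)\le\lambda:=4\sigma\log T.
\]
We work on this event.

We apply Lemma~\ref{lem:rec} with $\rho=\beta\lambda$. Here $\beta=2/c_0$, and $c_0$ is the absolute constant in \eqref{growth} below. The constants $c,C$ do not depend on $\beta$. By taking $C_1$ large and $C_2$ small, we may assume that $\Lambda/\lambda$ exceeds any prescribed constant.

From now on the segment is regular. The \emph{copies} of a knot $\tau$ are the points $\pm\tau+2kn$, $k\in\Z$. They inherit its size $\Delta$, its spacing $\delta$ and its status as fresh or residual. If $\tau$ is a fresh copy, then
\begin{equation}\label{iso}
\mu(y)=0\qquad\text{for }0<|y-\tau|<\delta.
\end{equation}
Indeed, copies of distinct knots are no closer than the knots themselves, and distinct copies of a fresh knot are at least $3\delta/2$ apart.

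\subsubsection*{Step Two: stopping and continuing}

Write $X=X'+X''$ for the contributions of the fresh and the residual knots. By exactness, the response to a unit jump at distance $d$ from an end has maximum modulus
\[
\frac2n\sum_{k=1}^{n-1}\omega_k^{-3/2}\sin^2\frac{\pi kd}{n}
\le C\sqrt n\sum_{k\ge1}k^{-3/2}\min\Big(1,\frac{k^2d^2}{n^2}\Big)\le C\sqrt d.
\]
Each residual knot is matched by an end, so
\begin{equation}\label{resid}
\max|X''|\le C\beta\lambda.
\end{equation}
If there is no fresh knot, the largest observed contrast is at most $(C\beta+1)\lambda\le\zeta$, for $C_1$ large. This is condition (i) of Lemma~\ref{lem:rec}.

Assume from now on that there is a fresh knot $\tau$. By \eqref{iso} and Lemma~\ref{lem:har}(ii),
\[
\Lambda\le\Delta\sqrt\delta\le CA_\delta u(\tau)\le CM.
\]
The largest observed contrast is thus at least $c\Lambda-\lambda$. This exceeds $\zeta$ when $C_2$ is small and $\Lambda/\lambda$ is large. The same argument gives $M':=\max|X'|\ge c\Lambda$.

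\subsubsection*{Step Three: near a fresh knot}

Let $\tau$ be a fresh copy and $1\le r=|x-\tau|\le\delta/2$. By \eqref{iso}, we may apply Lemma~\ref{lem:har}(i) at $x$ and Lemma~\ref{lem:har}(ii) at $\tau$. Since $A_ru(\tau)\le2^{5/2}A_ru(x)$, there is an absolute constant $c_0>0$ such that
\begin{equation}\label{growth}
u(x)\ge c_0\Delta|x-\tau|^{1/2}\qquad\text{whenever }|x-\tau|\le\delta/2.
\end{equation}

\subsubsection*{Step Four: at a residual knot}

Consider a residual knot at distance $d$ from the left end; the right end is treated in the same way. The fresh knots lie at least $4d$ beyond it. Hence $u'=M'-X'\ge0$ satisfies $\Lc u'=0$ on $(-2d,2d)$. As $X'$ is odd, $\sum_{|y|\le d}u'(y)=(2d+1)M'$. Lemma~\ref{lem:har}(i) now gives
\[
u'(\pm d)\ge cA_du'(\pm d)\ge cM'\ge c\Lambda.
\]
By \eqref{resid}, $|u-u'|\le C\beta\lambda$. For $\Lambda/\lambda$ large, it follows that $u\ge c\Lambda$ at every residual copy.

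\subsubsection*{Step Five: away from the fresh knots}

For each fresh copy $\tau$, define its core and its ring by
\[
Q_\tau=\{y:|y-\tau|\le\delta/4\},\qquad R_\tau=\{y:\delta/4<|y-\tau|\le\delta/2\}.
\]
By \eqref{iso}, the cores are disjoint and each integer belongs to at most two rings. Let $O$ be the set of integers in no core and no ring. It contains $0$. We claim that
\begin{equation}\label{far}
m:=\min_{x\in O}u(x)\ge c\Lambda.
\end{equation}

By periodicity, the minimum is attained at some $x_0$. If $x_0$ is a residual copy, Step Four proves the claim. Otherwise $\Lc u(x_0)=0$, which means that
\begin{equation}\label{balance}
P:=\sum_yJ(y-x_0)\{u(y)-m\}_+=\sum_yJ(y-x_0)\{m-u(y)\}_+.
\end{equation}
We may assume that $m\le c'\Lambda$ for a small absolute constant $c'\le c_0/4$, since otherwise there is nothing to prove. Then \eqref{growth} gives $u-m\ge c_0\Lambda/4$ on all rings. Only the cores contribute to the right side of \eqref{balance}, and so
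\begin{equation}\label{upper}
P\le m\Omega,\qquad\text{where }\Omega=\sum_\tau\sum_{y\in Q_\tau}J(y-x_0)\in(0,\infty).
\end{equation}
Write $\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ collects the fresh copies with $\delta=1$ and $\Omega_2$ those with $\delta\ge2$.

If $\delta\ge2$, then $|R_\tau|\ge|Q_\tau|/2$. Since $|x_0-\tau|>\delta/2$, all $y\in Q_\tau$ and $y'\in R_\tau$ satisfy
\[
0<|y'-x_0|\le2|\tau-x_0|\le4|y-x_0|.
\]
Hence $\sum_{Q_\tau}J(y-x_0)\le C\sum_{R_\tau}J(y-x_0)$. Summing over $\tau$ and using the bound on the rings, we get $\Lambda\Omega_2\le CP$.

If $\delta=1$, then $Q_\tau=\{\tau\}$, and Lemma~\ref{lem:har}(ii) with $r=1$ gives
\[
\Lambda\le\Delta\le CA_1u(\tau)\le Cm+C\sum_y\frac{\{u(y)-m\}_+}{(1+|y-\tau|)^{5/2}}.
\]
For $c'$ small, the term $Cm$ is at most $\Lambda/2$. Multiply by $J(\tau-x_0)$ and sum over these $\tau$. For $y\ne x_0$,
\[
\sum_{\tau\in\Z}\frac{J(\tau-x_0)}{(1+|y-\tau|)^{5/2}}\le CJ(y-x_0),
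\]
because one of $|\tau-x_0|$ and $|y-\tau|$ is at least $|y-x_0|/2$, and the remaining factor is summable. The term $y=x_0$ vanishes. Thus $\Lambda\Omega_1\le CP$.

With \eqref{upper}, we conclude that $\Lambda\Omega\le CP\le Cm\Omega$. This proves \eqref{far}.

\subsubsection*{Step Six: the cut}

Let $b^*$ maximise the observed contrast. Then $|X(b^*)|\ge M-2\lambda$. After changing the sign of the data if necessary, $u(b^*)\le2\lambda$. For $\Lambda/\lambda$ large, \eqref{far} shows that $b^*\notin O$. So $|b^*-\tau|\le\delta/2$ for a fresh copy $\tau$. This copy is the knot itself, since the others are at least $3\delta/4$ from $[0,n]$.

Now \eqref{growth} gives $\Delta|b^*-\tau|^{1/2}\le2\lambda/c_0=\rho$. Condition (ii) of Lemma~\ref{lem:rec} holds, and the theorem follows with $C_3=16\beta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

\subsubsection*{Step One: many locations respond at many scales}

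Consider the widths $h=4^l\le\sqrt T$, $l=0,\dots,m-1$, so that $m\ge c\log T$. For integers $a\in[T/4,T/2]$, let
\[
g_{a,l}=h^{-1/2}\mathbf 1_{\{a+1,\dots,a+h\}}.
\]
For large $T$, each of these bumps has unit norm and two change-points of energy one. Let $\kappa$ be the smallest value of $N(g_{a,l})$.

Call a pair $(b,l)$ \emph{good} if $b$ is a change-point of some $g_{a,l}$ with $|\ip{\psi_b}{g_{a,l}}|\ge\kappa$. By exactness, every bump gives a good pair, and each pair comes from at most two bumps. There are thus at least $mT/10$ good pairs. It follows that at least $T/20$ locations are good at $m/20$ or more scales.

Take such a location $b$, with $k$ good scales. Choose one corresponding bump at each, give it the sign of its inner product with $\psi_b$, and add. Bumps at scales $l$ and $l'$ have inner product at most $2^{-|l-l'|}$, so the sum has squared norm at most $3k$. Its inner product with $\psi_b$ is at least $k\kappa$. Normalising gives a unit vector $v_b$, supported within $\sqrt T$ of $b$, with
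\[
N(v_b)\ge\kappa\sqrt{k/3}\ge\kappa\sqrt{m/60}.
\]

\subsubsection*{Step Two: comparison with the threshold}

We can choose $G\ge\sqrt T/60$ of the vectors $v_b$ with disjoint supports. Apply Lemma~\ref{lem:mix} to the event $\{N(Y)\le\zeta\}$. For one of these vectors,
\[
\Pb\{N(\varepsilon+tv_b)\le\zeta\}\ge1/2,
\qquad\text{while}\qquad\Pb\{N(\varepsilon)\le\zeta\}\ge3/4.
\]
The two events intersect, so the triangle inequality gives $tN(v_b)\le2\zeta$. Since $t\ge c\sigma\sqrt{\log T}$, we obtain $\kappa\le C_0\zeta/(\sigma\log T)$ for an absolute constant $C_0$.

Let $g$ be a bump with $N(g)=\kappa$, and put $f=C_0^{-1}\eta\sigma(\log T)g$. Then $N(f)\le\eta\zeta$, and so $N(Y)>(1+\eta)\zeta$ implies $N(\varepsilon)>\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

The result is trivial if all $\psi_b$ vanish. Otherwise rescale them, together with $\zeta$, so that $\max_b\|\psi_b\|=1$. Then $N(v)\le\|v\|$. Also $\zeta\ge\sigma$, because a standard normal variable exceeds one in modulus with probability above $1/4$.

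Let $\phi_\tau(t)=\binom{t-\tau-1+p}{p}$ for $t>\tau$, and $\phi_\tau(t)=0$ otherwise. This signal has one knot, of unit size, at $\tau$. Differencing in $\tau$ lowers its degree by one, and turns a step into a coordinate vector. Therefore $\|\phi_\tau\|\le T^{p+1/2}$ and, as $p\ge1$,
\[
\|\phi_{\tau+w}-\phi_\tau\|\le d_1:=wT^{p-1/2},\qquad
\|\phi_{\tau+w}-2\phi_\tau+\phi_{\tau-w}\|\le d_2:=w^2T^{p-1}.
\]

Let $\tau$ range over the multiples of $w$ in $[T/4,3T/4]$, and put $k_\tau=N(\phi_\tau)$. Then $|k_{\tau+w}-k_\tau|\le d_1$. By exactness, after changing the signs of some contrast vectors, $k_\tau=\ip{\psi_\tau}{\phi_\tau}$. Let $k=k_\xi$ be the smallest of these values. Let $\xi'$ be the grid point farthest from $\xi$, so that $|\xi-\xi'|\ge T/5$ for large $T$.

\subsubsection*{Step One: two distant knots nearly cancel}

We show that
\begin{equation}\label{cancel}
k\ge T^p\quad\text{implies}\quad N\big(\phi_\xi-(k/k_{\xi'})\phi_{\xi'}\big)\le5wT^p.
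\end{equation}
Put $g_\tau=\phi_\tau/k_\tau$, so that $N(g_\tau)=\ip{\psi_\tau}{g_\tau}=1$. Let $a_\tau^\pm=\ip{\psi_\tau}{\phi_{\tau\pm w}-\phi_\tau}$. Then $|a_\tau^\pm|\le d_1$ and $|a_\tau^++a_\tau^-|\le d_2$.

By exactness, the largest contrast of $g_\tau-g_{\tau+w}$ is attained at $\tau$ or $\tau+w$. Bounding the larger of these two contrasts by their sum, we find
\begin{align*}
N(g_\tau-g_{\tau+w})
&\le\big(1-\ip{\psi_\tau}{g_{\tau+w}}\big)+\big(1-\ip{\psi_{\tau+w}}{g_\tau}\big)\\
&=2-\frac{k_\tau+a_\tau^+}{k_{\tau+w}}-\frac{k_{\tau+w}+a_{\tau+w}^-}{k_\tau}
\le-\frac{a_\tau^+}{k_{\tau+w}}-\frac{a_{\tau+w}^-}{k_\tau},
\end{align*}
where the last step uses $x+1/x\ge2$. Sum over the grid between $\xi$ and $\xi'$, and collect the terms that contain $a_\tau^\pm$. Each end contributes at most $d_1/k$. Each interior point contributes
\[
-\frac{a_\tau^++a_\tau^-}{k_{\tau+w}}
+a_\tau^-\Big(\frac1{k_{\tau+w}}-\frac1{k_{\tau-w}}\Big)
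\le\frac{d_2}{k}+\frac{2d_1^2}{k^2}.
\]
Hence $kN(g_\xi-g_{\xi'})\le(T/w)(d_2+2d_1^2/k)+2d_1\le5wT^p$, which is \eqref{cancel}.

\subsubsection*{Step Two: choice of the signal}

For (a), let $g=\phi_\xi$ if $k<T^p$. Otherwise let $g$ be the signal in \eqref{cancel}. In both cases one knot has size one.

For (b), let $g=T^{-1/4}\phi_\xi$ if $k<T^{p+1/4}$. Otherwise let $g$ be the signal in \eqref{cancel}. As $k_{\xi'}\le T^{p+1/2}$, in both cases every knot has size at least $T^{-1/4}$.

In all cases $N(g)\le5wT^p$, and all spacings are at least $T/5$ for large $T$. The signal
\[
f=\frac{\sigma}{1000\,wT^p\log T}\,g
\]
has the stated energies and satisfies $N(f)\le x:=\zeta/(200\log T)$.

\subsubsection*{Step Three: the signal is missed}

We have $\Pb_f\{N(Y)>\zeta\}\le\Pb\{N(\varepsilon)>\zeta-x\}$. Put $\sigma_*=\zeta/(4\sqrt{\log T})$. The probability that any of the variables $\ip{\psi_b}{\varepsilon}$ with standard deviation below $\sigma_*$ exceeds $\zeta/2$ in modulus is at most $T^{-1}$.

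For the others we use Nazarov's inequality (Chernozhukov et al., 2017). It states that, if a centred Gaussian vector $Z\in\R^m$ has all standard deviations at least $\sigma_*$, then
\[
\Pb\big(\zeta-x<\max_iZ_i\le\zeta\big)\le(x/\sigma_*)\big(\sqrt{2\log m}+2\big).
\]
Applied to the remaining variables and their negatives, with $m\le2T$, the bound is at most $0.08$. Altogether, $\Pb_f\{N(Y)>\zeta\}\le1/4+0.08+T^{-1}\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

We first prove exactness. If $f$ has a knot in the segment, an optimal chain for $f$ has positive value, so one of its intervals contains a knot. Take the last such interval, and a knot $\tau$ in it. All later terms vanish. If there were any, replacing them by $(\tau,1)$ would increase the value. So this interval is the final one, and $x_m=\tau$.

\subsubsection*{Step One: the local statistics}

Write $\nu=p+2$. The coefficient vector of $W_{x,h}$ consists of blocks of length $h$ with entries $\pm h^{-1/2}\binom{p+1}{i}$. Its norm is at most $2^{p+1}$. There are at most $T^2$ pairs $(x,h)$. With probability at least $1-T^{-1}$, we therefore have
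\[
\max_{x,h}|W_{x,h}(\varepsilon)|\le\lambda:=2^{p+1}\sigma\sqrt{6\log T}.
\]
We work on this event and apply Lemma~\ref{lem:rec} with $\rho=\beta\lambda$, where $\beta=3\nu(6\nu)^{p+1/2}$. As before, we may assume that $\Lambda/\lambda$ is large.

The function $B_h$ has sum $h^{p+2}$ and at most $\nu h$ non-zero values, so $B_h(0)\ge h^{p+1}/\nu$. Counting the terms in the convolution shows that its $d$th value from either end of its support is at most $\min(d,h)^{p+1}$.

Consider a regular segment and a pair with $I(x,h)\subset(s,e)$. A residual knot at distance $d$ from its end contributes at most $\Delta h^{-1/2}\min(d,h)^{p+1}\le\Delta d^{p+1/2}\le\beta\lambda$ to $|W_{x,h}(f)|$. Thus
\begin{equation}\label{small}
|W_{x,h}(Y)|\le(2\beta+1)\lambda\qquad\text{if }I(x,h)\text{ contains no fresh knot}.
\end{equation}
Choose $C_1$ so that $\zeta\ge(2\beta+1)\lambda$. The weights in \eqref{chain} sum to less than one, so condition (i) of Lemma~\ref{lem:rec} holds.

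\subsubsection*{Step Two: detection}

For a fresh knot $\tau_j$, let $H_j$ be the largest power of two with $\nu(H_j-1)\le\delta_j/2$. Then $H_j\ge\delta_j/(4\nu)$. For $h\le H_j$, the interval $I(\tau_j,h)$ lies in the segment and contains no other knot. Hence
\begin{equation}\label{large}
|W_{\tau_j,h}(Y)|\ge\Delta_jh^{p+1/2}/\nu-\lambda,\qquad h\le H_j.
\end{equation}
A chain starting at $(\tau_j,H_j)$ has value at least $(c\Lambda-\lambda)/2$. This exceeds $\zeta$ when $C_2$ is small and $\Lambda/\lambda$ is large.

\subsubsection*{Step Three: localisation}

Take an optimal chain, ending at $b^*$. By \eqref{small}, one of its intervals contains a fresh knot. Let $I(x_i,h_i)$ be the last such interval, and let $\tau_j$ be a fresh knot in it. If $i=m$, then $b^*=\tau_j$ and we are done.

Otherwise put $h=\min(h_i/2,H_j)$. We may replace the part of the chain after position $i$ by $(\tau_j,h)$, followed by $(\tau_j,1)$ if $h>1$. This cannot increase the value. By \eqref{large},
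\begin{equation}\label{swap}
\Delta_jh^{p+1/2}/\nu-\lambda\le2\max_{k>i}|W_{x_k,h_k}(Y)|.
\end{equation}
By \eqref{small}, it follows that $\Delta_jh^{p+1/2}\le\nu(4\beta+3)\lambda$. For $\Lambda/\lambda$ large, this forces $h\le\delta_j/(24\nu)<H_j$, and so $h=h_i/2$.

All later intervals of the chain lie within $2\nu h_i$ of $x_i$, and hence within $3\nu h_i=6\nu h\le\delta_j/4$ of $\tau_j$. They cannot contain any other knot, and by the choice of $i$ they do not contain $\tau_j$. The right side of \eqref{swap} is therefore at most $2\lambda$, which gives $\Delta_jh^{p+1/2}\le3\nu\lambda$.

Since $|b^*-\tau_j|\le6\nu h$, we obtain $\Delta_j|b^*-\tau_j|^{p+1/2}\le\beta\lambda$. Condition (ii) of Lemma~\ref{lem:rec} holds, and the theorem follows. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anastasiou, A. and Fryzlewicz, P. (2022). Detecting multiple generalized change-points by isolating single ones. \emph{Metrika} 85, 141--174.

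Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B} 81, 649--672. First posted on arXiv in 2016.

Bass, R. F. and Levin, D. A. (2002). Harnack inequalities for jump processes. \emph{Potential Anal.} 17, 375--388.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 409--428.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Ciaurri, \'O., Roncal, L., Stinga, P. R., Torrea, J. L. and Varona, J. L. (2018). Nonlocal discrete diffusion equations and the fractional discrete Laplacian, regularity and applications. \emph{Adv. Math.} 330, 688--738.

Dellacherie, C., Mart\'inez, S. and San Mart\'in, J. (2014). \emph{Inverse M-Matrices and Ultrametric Matrices}. Springer.

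Douglas, D. H. and Peucker, T. K. (1973). Algorithms for the reduction of the number of points required to represent a digitized line or its caricature. \emph{Canadian Cartographer} 10, 112--122.

Elvira, C., Gribonval, R., Soussen, C. and Herzet, C. (2021). When does OMP achieve exact recovery with continuous dictionaries? \emph{Appl. Comput. Harmon. Anal.} 51, 374--413.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. \emph{Ann. Statist.} 42, 2243--2281.

Fryzlewicz, P. (2026). LABS: Extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122.

Gavioli-Akilagun, S. and Fryzlewicz, P. (2024). Fast and optimal inference for change points in piecewise polynomials via differencing. arXiv:2307.03639.

Gelb, A. and Tadmor, E. (1999). Detection of edges in spectral data. \emph{Appl. Comput. Harmon. Anal.} 7, 101--135.

Kov\'acs, S., B\"uhlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. \emph{Biometrika} 110, 249--256.

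Mallat, S. and Hwang, W. L. (1992). Singularity detection and processing with wavelets. \emph{IEEE Trans. Inform. Theory} 38, 617--643.

Olshen, A. B., Venkatraman, E. S., Lucito, R. and Wigler, M. (2004). Circular binary segmentation for the analysis of array-based DNA copy number data. \emph{Biostatistics} 5, 557--572.

Ros-Oton, X. and Serra, J. (2019). The boundary Harnack principle for nonlocal elliptic operators in non-divergence form. \emph{Potential Anal.} 51, 315--331.

Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. \emph{Ann. Statist.} 42, 285--323.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} 50, 2231--2242.

Venkatraman, E. S. (1992). \emph{Consistency Results in Multiple Change-point Problems}. PhD thesis, Stanford University.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.

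Vostrikova, L. (1981). Detecting `disorder' in multidimensional random processes. \emph{Soviet Math. Dokl.} 24, 55--59.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.} 14, 1917--1961.

Yu, Y., Chatterjee, S. and Xu, H. (2022). Localising change points in piecewise polynomials of general degrees. \emph{Electron. J. Stat.} 16, 1855--1890.

\endgroup
\end{document}
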